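\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Risk}{\mathcal{R}_d(N,\eps)}

\begin{document}

\begin{center}
{\Large\textbf{Optimal Rates for Differences of Filters without Transition Densities}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we determine how accurately the difference of two nearby filters can be estimated, uniformly in time, when the hidden dynamics can only be simulated. The two simulators differ by $\eps$ in root mean square, and their trajectories may separate by a factor $L$ at each step. The filters are stable and the transitions are Lipschitz in total variation. On the torus of any fixed dimension $d$, we show that the minimax mean square error with $N$ simulator calls per step is of order $\eps^2/N$. It is attained by a new signed particle method of linear cost. A second method has error linear in $d$, but loses a factor $\exp\{\mathcal{O}(\sqrt{\log N})\}$. We prove that this loss is necessary: for $L$ large and $d\geq 40\log N$, every algorithm incurs it. The constants multiplying $\sqrt{\log N}$ in the upper and lower bounds are both $2\sqrt{\log L}+o(1)$ as $L\to\infty$. The time-uniform results for coupled particle filters in \cite{jy} are asymptotic in $N$ and need either transition densities or $d=1$.\\
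\noindent\textbf{Key words}: Coupled Particle Filter, Minimax Rate, Sensitivity Analysis, Multilevel Monte Carlo.
\end{abstract}

\section{Introduction}

Filtering is the sequential estimation of a hidden Markov state from noisy data, and the particle filter (PF) is a standard way to carry it out. Two properties account for much of its success. It uses the hidden dynamics only through simulation. For a stable filter, its mean square error (MSE) with $N$ particles is $\mathcal{O}(1/N)$ uniformly in time \cite{delm}.

Often one wants the difference of two filters whose dynamics are within a small distance $\eps$. They may be consecutive discretizations of a diffusion, as in multilevel Monte Carlo (MLMC) \cite{giles,mlpf}, or models with neighbouring parameters \cite{jacob,sen}. The difference is $\mathcal{O}(\eps)$. The counterpart of the PF guarantee is therefore an MSE of $\mathcal{O}(\eps^2/N)$, called the forward rate, uniformly in time and from simulation alone.

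Coupled particle filters (CPFs) pursue this goal by running pairs of particles with common random numbers. Resampling breaks up the pairs, and unstable dynamics pull them apart. Maximally coupled resampling gives $\mathcal{O}(\eps/N)$ at a fixed time \cite{mlpf}, and transport resampling \cite{gregory,jacob,sen} does better in experiments. Better fixed-time rates are proved in \cite{chada} by reweighting paths, in \cite{anti} by antithetic sampling, and in \cite{zhao} by entropic transport, under a propagation of chaos hypothesis. The method of \cite{beh}, for noiseless observations, keeps the factor $\eps^2$ but leaves the factor $1/N$ open.

The closest work is that of Jasra and Yu \cite{jy}, who bound the asymptotic variance of two CPFs uniformly in time. The first, the MCPF, samples the maximal coupling of the predictors. It evaluates transition densities and has a random running time. The second, the WCPF of \cite{wcpf}, sorts the particles and is confined to one dimension. Removing the need for densities is left open in \cite{jy}.

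Related long-time methods also use more than a simulator. Transition densities are used in \cite{dds}, couplings that meet exactly in \cite{dau}, and a change of measure on the driving noise in \cite{fang,ni}. Simply following perturbed trajectories is known to converge slowly for chaotic dynamics \cite{eyink}.

We ask what \emph{any} algorithm can achieve with the simulators alone. Our results are as follows.
\begin{itemize}
\item Theorem \ref{th:grid} gives the forward rate $\eps^2/N$ in every fixed dimension, for finite $N$ and uniformly in time. The cost is linear in $N$. No densities or contraction are needed, and no regularity beyond Lipschitz conditions.
\item Theorem \ref{th:jit} gives a bound that is linear in the dimension, with an extra factor $\exp\{\mathcal{O}(\sqrt{\log N})\}$.
\item Theorem \ref{th:low} shows that no algorithm avoids this factor in high dimension, even if it can differentiate the simulators. Corollary \ref{cor:minimax} collects the minimax rates.
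\item Proposition \ref{prop:diff} applies the results to partially observed diffusions.
\end{itemize}
So the density requirement of \cite{jy} can be dropped at no loss of rate in each fixed dimension, but not uniformly in the dimension. To our knowledge both statements are new.

Several ingredients are borrowed. Signed particles are cancelled in \cite{booth}, and particles are merged to compute sensitivities in \cite{assaraf}. Our treatment of the part of a measure that a grid does not resolve is a truncated Mori--Zwanzig expansion \cite{chorin}. It uses the gain from composing a projection error with a smoothing operator, as in \cite{sloan}. The second algorithm combines jittering \cite{gss}, Boolean sums of operators \cite{gordon} and a fixed lag \cite{olsson}. The lower bound uses the loss of information along a tree, as in \cite{ekps}.

Section \ref{sec:mod} sets out the notation, the models and the minimax problem. Section \ref{sec:alg} describes the algorithms and Section \ref{sec:th} states the theorems. Section \ref{sec:app} treats diffusions and Section \ref{sec:sum} lists what remains open. All proofs are in the appendices.

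\section{Notation and Models}\label{sec:mod}

\subsection{Notations}

The state space $\X$ is $\mathbb{R}^d$ or the torus $\mathbb{T}^d=\mathbb{R}^d/\mathbb{Z}^d$, with Euclidean distance $|x-y|$. For $\psi:\X\to\mathbb{R}$, let $\|\psi\|$ be the supremum norm and $\|\psi\|_*=\max\{\|\psi\|,\Lip(\psi)\}$. For a signed measure, $\|\mu\|=\sup_{\|\psi\|\leq1}|\mu(\psi)|$. An operator $A$ on functions acts on measures by $(\mu A)(\psi)=\mu(A\psi)$. We write $\|\cdot\|_2$ for the $L_2$ norm of a random variable. For a random signed measure $\mu$ we set
$$
\nn{\mu}=\sup_{\|\psi\|_*\leq1}\|\mu(\psi)\|_2 ,
$$
where the supremum is over deterministic $\psi$.

\subsection{Models}

A model consists of potentials $G_n:\X\to(0,1]$, a random seed $U$, and measurable simulators $F_n^s(x,U)\in\X$, for $n\geq0$ and $s\in\{f,c\}$. The simulator $F_0^s$ does not depend on $x$, and its law is $\eta_0^s$. For $n\geq1$ the law of $F_n^s(x,U)$ is $M_n^s(x,\cdot)$. Put
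$$
Q_n^s\psi=G_{n-1}M_n^s\psi,\qquad Q_{p,n}^s=Q_{p+1}^s\cdots Q_n^s,\qquad
\Phi_{p,n}^s(\mu)=\frac{\mu Q_{p,n}^s}{\mu(Q_{p,n}^s1)},
$$
with $Q^s_{n,n}=I$ and $\Phi_n^s=\Phi_{n-1,n}^s$. When $Q$ or $\Phi$ has no superscript, $s=c$ is meant. The predictors are $\eta_n^s=\Phi_{0,n}^s(\eta_0^s)$ and the filters are $\pi_n^s(\psi)=\eta_n^s(G_n\psi)/\eta_n^s(G_n)$. As in \cite{jy}, the target is
$$
\zeta_n=\eta_n^f-\eta_n^c .
$$

A \emph{simulation algorithm} knows the potentials, but learns about the dynamics only through calls. Let $U_1,U_2,\dots$ be independent copies of $U$, which the algorithm does not see. A call $(n,s,x,i)$ returns $F_n^s(x,U_i)$. Calls may be chosen adaptively and at random, at any point $x$, and seeds may be reused without limit. Apart from the MCPF, the CPFs of \cite{jy} are of this type when run with common random numbers.

An algorithm has \emph{budget} $N$ if, for each $n$, it produces its estimates $\hat\zeta_0,\dots,\hat\zeta_n$ with at most $N(n+1)$ calls, all with time index at most $n$. The minimax risk is
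$$
\Risk=\inf\ \sup\ \sup_{n\geq0}\ \nn{\hat\zeta_n-\zeta_n}^2 .
$$
The infimum is over algorithms with budget $N$. The first supremum is over the models on $\X$ that satisfy (A1-4) of Section \ref{sec:th} with given constants.

\subsection{Example}\label{sec:ex}

Let $dZ_t=\mathsf{a}(Z_t)dt+\mathsf{b}(Z_t)dB_t$ on $\mathbb{T}^d$, where $B$ is a Brownian motion and $Z_0$ is fixed. The coefficients are $C^\infty$ and $\mathsf{b}\mathsf{b}^T$ is positive definite. Data arrive at integer times, and $G_n$ is proportional to the likelihood. Let $F_n^f$ and $F_n^c$ be the Euler schemes over unit time with steps $\Delta_l=2^{-l}$ and $\Delta_{l-1}$. The seed is the Brownian path. The two schemes differ in $L_2$ by $\eps=\mathcal{O}(\Delta_l^{q/2})$, where $q=1$ in general and $q=2$ if $\mathsf{b}$ is constant. Here $\zeta_n$ is the level $l$ term of the MLMC identity.

\section{Algorithms}\label{sec:alg}

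\subsection{Dipoles and Pilot Filters}

For probability measures $\mu,\mu'$, direct calculation gives
\begin{equation}\label{eq:id}
[\Phi_{p,n}^s(\mu')-\Phi_{p,n}^s(\mu)](\psi)=\frac{[\mu'-\mu]\big(Q_{p,n}^s\{\psi-\Phi_{p,n}^s(\mu)(\psi)\}\big)}{\mu'(Q_{p,n}^s1)} .
\end{equation}
Set $z_n=\eta_n^f(G_n)$ and $z_{p,n}=z_p\cdots z_{n-1}$. Let $\nu_0=\zeta_0$ and $\nu_n=\pi_{n-1}^f(M_n^f-M_n^c)$. By \eqref{eq:id},
\begin{equation}\label{eq:rec}
\zeta_n=\nu_n+\zeta_{n-1}A_n,\qquad A_n\psi:=Q_n\{\psi-\eta_n^c(\psi)\}/z_{n-1}.
\end{equation}
Write $A_{p,n}=A_{p+1}\cdots A_n$. As $\eta_{n-1}^c(A_n\psi)=0$, we have
\begin{equation}\label{eq:sum}
\zeta_n=\sum_{p=0}^n\nu_pA_{p,n},\qquad A_{p,n}\psi=Q_{p,n}\{\psi-\eta_n^c(\psi)\}/z_{p,n}\quad(p<n).
\end{equation}
Both algorithms approximate this linear equation directly. They share three components.

\textbf{Pilot filters.} For each $n$ and $s$, run a separate bootstrap PF for model $s$ from time $n_0=(n-\lceil\sqrt N\rceil)_+$ to time $n$. At time $p$ it has $\lceil N/(n-p+1)^2\rceil$ particles, drawn independently from $\Phi_p^s$ of the preceding empirical measure. The initial particles are drawn from $\eta_0^s$ if $n_0=0$, and are placed at the origin otherwise. The final empirical measure is $\hat\eta_n^s$. These measures are mutually independent, and each costs at most $5N$ calls. We define $\hat\pi_n^s$, $\hat z_n$ and $\hat z_{p,n}$ by substituting $\hat\eta$ for $\eta$.

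\textbf{Dipoles.} A dipole is a quadruple $\beta=(w,x,w',x')$, which represents the measure $w\delta_x-w'\delta_{x'}$. Its size is
$$
|\beta|=|w-w'|+|w'|\,|x-x'|,\qquad\text{so that}\qquad|\beta(\psi)|\leq|\beta|\,\|\psi\|_* .
$$
A single signed particle is the case $w'=0$, $x'=x$. A \emph{cloud} is a finite list of dipoles and represents their sum. Clouds are added by joining the lists. To \emph{move} $\beta$ from time $n-1$ to $n$, take a fresh seed $U$ and replace $\beta$ by
$$
\big(wG_{n-1}(x),\ F_n^c(x,U),\ w'G_{n-1}(x'),\ F_n^c(x',U)\big).
$$

\textbf{Sources.} The cloud $\hat\nu_n$ consists of the $N$ dipoles $(1/N,F_n^f(X^i,U^i),1/N,F_n^c(X^i,U^i))$. The seeds $U^i$ are fresh, and the $X^i$ are drawn independently from $\hat\pi_{n-1}^f$. No $X^i$ is needed when $n=0$.

\subsection{Grid Dipole Filter}

Let $\X=\mathbb{T}^d$ and let $m,k\geq2$ be integers. For each point $v$ of the grid of spacing $1/m$, put $h_v(x)=\prod_{i=1}^d(1-m|x_i-v_i|)_+$. Define
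$$
\Pi\psi=\sum_v\psi(v)h_v,\qquad\text{so that}\qquad\mu\Pi=\sum_v\mu(h_v)\delta_v .
$$
The grid dipole filter (GDF) carries $k+1$ clouds $\mu_n^0,\dots,\mu_n^k$, all equal to $\hat\nu_0$ at time $0$. To pass from $n$ to $n+1$, set $\mu_{n+1}^0=\hat\nu_{n+1}$ and do the following for $j=0,\dots,k-1$.
\begin{enumerate}
\item Compute the finitely supported signed measures
$$
\xi_n^j=(\mu_n^k-\mu_n^j)\Pi,\qquad\bar\mu_n^j=\mu_n^j+\xi_n^j,\qquad
\lambda_n^j=\xi_n^j-\frac{\bar\mu_n^j(G_n)}{\hat\eta_n^c(G_n)}\,\hat\eta_n^c .
$$
\item Draw $N$ independent points from the normalized variation measure of $\lambda_n^j$. Give each the weight $\pm\|\lambda_n^j\|/N$, with the sign of $\lambda_n^j$ at that point. Skip this step if $\lambda_n^j=0$.
\item Move these particles and the dipoles of $\mu_n^j$, divide all their weights by $\hat z_n$, and add $\hat\nu_{n+1}$. The result is $\mu_{n+1}^{j+1}$.
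\end{enumerate}
The estimate is $\hat\zeta_n=\mu_n^k$. Cloud $j$ has at most $(2j+1)N$ members, so a step takes $\mathcal{O}(k^2N)$ calls.

No dipole is moved more than $k$ times, which limits its growth. Positive and negative masses cancel on the grid, which keeps the weights small. The grid is far too coarse to give error $N^{-1/2}$ by itself. However, the mass that is finally discarded has passed through $k$ operators $(I-\Pi)A_n$, each of norm $\mathcal{O}(1/m)$.

\subsection{Jittered Dipole Filter}

In high dimension there is no useful grid. We turn dipoles into small weights by adding artificial noise, and then remove the bias that the noise causes.

Let $\phi_x$ be the density of $\mathcal{N}_d(x,a^2I)$, and let $S_a$ be the Markov kernel that adds $\mathcal{N}_d(0,a^2I)$ noise. To \emph{jitter} $\beta$ with width $a$, draw $Y$ from $(\phi_x+\phi_{x'})/2$. Replace $\beta$ by a single particle at $Y$ with weight
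$$
\tilde w=2\,\frac{w\phi_x(Y)-w'\phi_{x'}(Y)}{\phi_x(Y)+\phi_{x'}(Y)} .
$$
On the torus, use lifts of $x,x'$ at distance $|x-x'|$ and then reduce $Y$ modulo $\mathbb{Z}^d$. Jittering a single particle leaves its weight unchanged.

The jittered dipole filter (JDF) has integer parameters $1\leq k<\tau$ and widths $a_1,\dots,a_k$. For each $p$ it builds estimates $\Gamma_{p,n}$ of $\nu_pQ_{p,n}$, for $p\leq n\leq p+\tau$, as follows.
\begin{enumerate}
\item For $n\leq p+k$, obtain $\Gamma_{p,n}$ by moving the dipoles of $\hat\nu_p$ up to time $n$.
\item Separately, for each dipole of $\hat\nu_p$, draw a uniformly random subset $J$ of $\{1,\dots,k\}$. Discard the dipole if $J$ is empty. Otherwise, for $j=1,\dots,k$, move it to time $p+j$ and then, if $j\in J$, jitter it with width $a_j$. Multiply the final weight by $(-1)^{|J|+1}2^k$. Let $\lambda_p$ be the sum of the resulting particles.
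\item From time $p+k$, run two bootstrap PFs for model $c$, with $N$ particles each. They start with independent draws from $\lambda_p^{\pm}/\|\lambda_p^\pm\|$, where $\lambda_p^\pm$ are the positive and negative parts of $\lambda_p$; a zero part is omitted. If $\eta_n^{N,\pm}$ are their empirical measures, put for $n>p+k$
$$
\Gamma_{p,n}=\sum_{\pm}\pm\|\lambda_p^\pm\|\Big(\prod_{i=p+k}^{n-1}\eta_i^{N,\pm}(G_i)\Big)\eta_n^{N,\pm}.
$$
\end{enumerate}
The estimate is
$$
\hat\zeta_n=\sum_{p=(n-\tau)_+}^n\frac{\Gamma_{p,n}-\Gamma_{p,n}(1)\,\hat\eta_n^c}{\hat z_{p,n}} .
$$
The JDF runs online with $\mathcal{O}(\tau N)$ calls per step.

\section{Theoretical Results}\label{sec:th}

Fix $g,K,L\geq1$, $H\geq2$ and $\rho\in(0,1)$, and let $\eps>0$. The following are required for all times, all $x,y\in\X$ and all probability measures $\mu,\mu'$.
\begin{itemize}
\item[\textbf{(A1)}] $1/g\leq G_n\leq1$ and $\Lip(G_n)\leq K$.
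\item[\textbf{(A2)}] $\|M_n^c(x,\cdot)-M_n^c(y,\cdot)\|\leq K|x-y|$.
\item[\textbf{(A3)}] $\E|F_n^c(x,U)-F_n^c(y,U)|^2\leq L^2|x-y|^2$ and $\E|F_n^f(x,U)-F_n^c(x,U)|^2\leq\eps^2$.
\item[\textbf{(A4)}] $\|\Phi_{p,n}^s(\mu)-\Phi_{p,n}^s(\mu')\|\leq H\rho^{n-p}$ for $p\leq n$ and $s\in\{f,c\}$.
\end{itemize}
Assumption (A2) is an unweighted form of (H7) in \cite{jy}, and (A4) is the usual stability of the filter. No relation between $L$ and $\rho$ is imposed. Except in Section \ref{sec:app} and its proofs, the constants $C$, $C_0$ and $\eps_0$ depend only on $(g,K,L,H,\rho)$. The value of $C$ may change between occurrences. We put $\Lambda=K+L$.

\subsection{Upper Bounds}

The first result is proved in Appendix \ref{app:grid}.

\begin{theorem}\label{th:grid}
Assume (A1-4) and $\X=\mathbb{T}^d$. There exist $\eps_0>0$ and $C_0,C<+\infty$ such that, for $\eps\leq\eps_0$ and $N\geq e^{C_0d^2}$, the GDF with $m=\lfloor N^{1/(4d+4)}\rfloor$ and $k=4d+6$ satisfies
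$$
\sup_{n\geq0}\nn{\hat\zeta_n-\zeta_n}^2\leq C^d\,\frac{\eps^2}{N}.
$$
It makes at most $Cd^2N$ calls per step.
\end{theorem}

The tuning uses only $N$ and $d$. For fixed $d$ the arithmetic is also $\mathcal{O}(N)$ per step, with alias sampling. The next result, proved in Appendix \ref{app:jit}, holds on $\mathbb{R}^d$ as well as on $\mathbb{T}^d$.

\begin{theorem}\label{th:jit}
Assume (A1-4), $N\geq3$ and $\eps\leq\min\{\eps_0,1/\log N\}$. Take
$$
k=1+\Big\lceil\sqrt{\frac{\log N}{\log\Lambda}}\,\Big\rceil,\qquad a_j=\frac{\Lambda^{j-k}}{2K\sqrt d},\qquad\tau=k+\Big\lceil\frac{\log N}{\log(1/\rho)}\Big\rceil .
$$
Then the JDF makes at most $CN\log N$ calls per step, and
$$
\sup_{n\geq0}\nn{\hat\zeta_n-\zeta_n}^2\leq Cd\,(\log N)^4\,e^{c_+\sqrt{\log N}}\,\frac{\eps^2}{N},\qquad c_+:=\frac{2\log(2g\Lambda)}{\sqrt{\log\Lambda}} .
$$
\end{theorem}

The square root arises as follows. The widths $a_j$ grow at the same rate as the dipoles, and the weights grow exponentially in $k$. The bias is proportional to the \emph{product} of the widths, which decays like $\Lambda^{-k^2/2}$. Hence $k$ of order $\sqrt{\log N}$ suffices.

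\begin{rem}
We have $[\pi_n^f-\pi_n^c](\psi)=\{\zeta_n(G_n\psi)-\zeta_n(G_n)\pi_n^c(\psi)\}/z_n$. Substituting $\hat\zeta_n$, $\hat\pi_n^c$ and $\hat z_n$ gives the same bounds for the difference of the filters, by Lemmata \ref{lem:stab} and \ref{lem:pilot}. If $f$ and $c$ are parameter values at distance of order $\eps$, Theorem \ref{th:grid} estimates the difference quotient with MSE $\mathcal{O}(1/N)$, uniformly in time and in the step size.
\end{rem}

\subsection{Lower Bound and Minimax Rates}

The two results below are proved in Appendix \ref{app:low}.

\begin{theorem}\label{th:low}
Let $K\geq150$, $L\geq36$, $\rho\geq1/2$ and $b=\lfloor L/2\rfloor$. Let $d\geq40\log N$, and let $k\geq1$ be an integer with $b^{(k+2)^2}\leq N$ and $b^k\eps\leq1$. Then, on $\mathbb{R}^d$ or $\mathbb{T}^d$,
$$
\Risk\geq\frac{2^{-18}}{k+1}\Big(\frac b4\Big)^{2k}\frac{\eps^2}{N}.
$$
This remains true if a call at $x$ returns the whole function $F_n^s(\cdot,U_i)$ on a sufficiently small neighbourhood of $x$.
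\end{theorem}

\begin{cor}\label{cor:minimax}
Let $N\geq3$ and $\eps\leq1$.
\begin{enumerate}
\item On $\mathbb{T}^d$, $\ \eps^2/(CN)\leq\Risk\leq C^d\eps^2/N$.
\item On $\mathbb{R}^d$ or $\mathbb{T}^d$, $\ \Risk\leq Cd(\log N)^5e^{c_+\sqrt{\log N}}\eps^2/N$.
\item Let $K,L,\rho,b$ be as in Theorem \ref{th:low}. If $d\geq40\log N$ and $\eps\leq e^{-\sqrt{\log L\,\log N}}$, then
$$
\Risk\geq\frac{e^{c_-\sqrt{\log N}}}{C\sqrt{\log N}}\,\frac{\eps^2}{N},\qquad c_-:=\frac{2\log(b/4)}{\sqrt{\log b}} .
$$
\end{enumerate}
As $L\to\infty$ with $g$ and $K$ fixed, $c_\pm=2\sqrt{\log L}+\mathcal{O}(1/\sqrt{\log L})$.
\end{cor}

\begin{rem}
The loss is caused by the absence of densities. In the models that prove Theorem \ref{th:low}, the two chains have the same transitions and $|d\eta_0^f/d\eta_0^c-1|\leq\eps$. Given this ratio, importance sampling has MSE at most $\eps^2/N$. Without it, take $\eps=b^{-k}$, $N=b^{(k+2)^2}$ and $d=\lceil40\log N\rceil$. Then
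$$
N\Risk\geq\frac{\eps^{\log16/\log b}}{C\log(1/\eps)},\qquad d=\mathcal{O}(\log^2(1/\eps)).
$$
So for any $\gamma>0$ and $L$ large enough, no simulation algorithm has MSE $\mathcal{O}(\eps^\gamma/N)$ with a constant polynomial in $d$.
\end{rem}

\section{Application to Partially Observed Diffusions}\label{sec:app}

Consider the model of Section \ref{sec:ex}. Write $\eta_n^l$ for the predictor at level $l$ and $\eta_n$ for that of the exact diffusion. Constants may now depend on $d$ and on the coefficients. The proof is in Appendix \ref{app:diff}.

\begin{prop}\label{prop:diff}
Assume (A1). For all $l,N\geq1$ there is an online simulation algorithm, of cost $\mathcal{O}(N/\Delta_l)$ per step, such that
$$
\sup_{n\geq0}\nn{\hat\zeta_n-(\eta_n^l-\eta_n^{l-1})}^2\leq C\Delta_l^q/N .
$$
For $\delta\in(0,1/2)$, the associated multilevel estimate of $\eta_n$ has MSE $\mathcal{O}(\delta^2)$ uniformly in time. Its cost per step is $\mathcal{O}(\delta^{-2})$ if $q=2$ and $\mathcal{O}(\delta^{-2}|\log\delta|^3)$ if $q=1$.
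\end{prop}

For $q=1$ this is the rate found in \cite{jy} for the asymptotic variance of the MCPF. It now holds for finite $N$ and without densities. For constant diffusion coefficient the rate improves to $\Delta_l^2$.

\section{Summary}\label{sec:sum}

Simulation alone gives the forward rate for differences of stable filters, uniformly in time and in every fixed dimension. In dimensions between $40\log N$ and any fixed power of $\log N$, with $L$ large and $\eps$ small, the minimax risk is larger by a factor $\exp\{\Theta(\sqrt{\log N})\}$.

Some questions remain. Assumptions (A1) and (A4) are uniform in the state, so they are stronger than the drift conditions in \cite{jy}. For large $L$, the best constant in Corollary \ref{cor:minimax}(1) lies between $e^{c\sqrt d}$ and $C^d$; the lower bound follows from part 3 with $N=\lfloor e^{d/40}\rfloor$. We have not identified this constant, nor closed the gap between $c_-$ and $c_+$ at fixed $L$. Finally, the tuning parameters were chosen to simplify the proofs, and the algorithms have not been tested numerically.

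\appendix

\section{Common Technical Results}

We assume (A1-4) in this appendix and the next two. By (A1-2),
\begin{equation}\label{eq:smooth}
\|Q_n\psi\|_*\leq2K\|\psi\|,\qquad\|A_n\psi\|_*\leq4gK\|\psi\| .
\end{equation}
The \emph{energy} of a random cloud $\mu$ is $\mathcal{E}(\mu)=\E\sum_{\beta\in\mu}|\beta|^2$.

\begin{lem}\label{lem:stab}
Let $p\leq n$, $s\in\{f,c\}$ and let $\mu$ be a probability measure.
\begin{enumerate}
\item $\|Q_{p,n}^s1\|\leq C\inf Q_{p,n}^s1$, and $\|Q_{p,n}^s\{\psi-\Phi_{p,n}^s(\mu)(\psi)\}\|\leq C\rho^{n-p}\|\psi\|\inf Q_{p,n}^s1$.
\item $\nn{\nu_n}\leq\eps$ and $\nn{\zeta_n}\leq C\eps$.
\item $\|Q_{p,n}1\|\leq C(1+C\eps)^{n-p}z_{p,n}$. There is $\eps_0>0$ such that $\|A_{p,n}\psi\|_*\leq C\rho^{(n-p)/2}\|\psi\|_*$ whenever $\eps\leq\eps_0$.
\end{enumerate}
\end{lem}

\begin{proof}
For 1., write $Q_{p,n}^s1(x)=\prod_{i=p}^{n-1}\Phi_{p,i}^s(\delta_x)(G_i)$. By (A1) and (A4), the ratio of the $i$th factors at two points is at most $1+gH\rho^{i-p}$. This gives the first bound. The function in the second bound equals $Q_{p,n}^s1(x)\,[\Phi_{p,n}^s(\delta_x)-\Phi_{p,n}^s(\mu)](\psi)$, so (A4) applies.

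Now let $p<n$. Apply the second bound with $(p+1,\Phi_{p+1}(\mu))$ in place of $(p,\mu)$. Then \eqref{eq:smooth} and $Q_{p,n}1\geq g^{-1}\inf Q_{p+1,n}1$ give
\begin{equation}\label{eq:lipdecay}
\|Q_{p,n}\{\psi-\Phi_{p,n}(\mu)(\psi)\}\|_*\leq C\rho^{n-p}\|\psi\|\inf Q_{p,n}1 .
\end{equation}

For 2., (A3) gives $\nn{\nu_n}\leq\eps$. Since $\eta_p^f-\nu_p$ is $\Phi_p(\eta_{p-1}^f)$ for $p\geq1$ and $\eta_0^c$ for $p=0$,
$$
\zeta_n=\sum_{p=0}^n\{\Phi_{p,n}(\eta_p^f)-\Phi_{p,n}(\eta_p^f-\nu_p)\}.
$$
By \eqref{eq:id} and \eqref{eq:lipdecay},
\begin{equation}\label{eq:bias}
\nn{\zeta_n}\leq C\sum_{p=0}^n\rho^{n-p}\nn{\nu_p},
\end{equation}
which is at most $C\eps$.

For 3., part 2 and (A1) give $\eta_i^c(G_i)\leq(1+C\eps)z_i$. By part 1, $\|Q_{p,n}1\|\leq C\eta_p^c(Q_{p,n}1)=C\prod_{i=p}^{n-1}\eta_i^c(G_i)$, which proves the first claim. The second follows from \eqref{eq:sum} and \eqref{eq:lipdecay}, on choosing $\eps_0$ with $1+C\eps_0\leq\rho^{-1/2}$.
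\end{proof}

\begin{lem}\label{lem:pilot}
For bounded measurable $\psi$, both $\|[\hat\eta_n^s-\eta_n^s](\psi)\|_2$ and $\|[\hat\pi_n^s-\pi_n^s](\psi)\|_2$ are at most $C\|\psi\|/\sqrt N$. Moreover
$$
\mathcal{E}(\hat\nu_n)\leq\eps^2/N,\qquad\nn{\hat\nu_n}\leq\eps,\qquad\nn{\hat\nu_n-\nu_n}\leq C\eps/\sqrt N .
$$
\end{lem}

\begin{proof}
Let $\tilde\eta_p$, $n_0\leq p\leq n$, be the empirical measures of the pilot. Then
$$
\hat\eta_n^s-\eta_n^s=\{\Phi_{n_0,n}^s(\tilde\eta_{n_0})-\Phi^s_{n_0,n}(\eta^s_{n_0})\}+\sum_{p=n_0+1}^n\{\Phi_{p,n}^s(\tilde\eta_p)-\Phi_{p,n}^s(\Phi_p^s(\tilde\eta_{p-1}))\}.
$$
Condition on time $p-1$ and use \eqref{eq:id} and Lemma \ref{lem:stab}(1). Tested against $\psi$, the $p$th summand has $L_2$ norm at most $C\rho^{n-p}(n-p+1)\|\psi\|/\sqrt N$. The first term obeys the same bound if $n_0=0$. Otherwise it is at most $H\rho^{\sqrt N}\|\psi\|$. Summing proves the claim for $\hat\eta_n^s$, and (A1) transfers it to $\hat\pi_n^s$.

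By (A3), the size of each dipole of $\hat\nu_n$ has $L_2$ norm at most $\eps/N$. This gives the first two bounds on $\hat\nu_n$. Given the pilot, these dipoles are independent, so $\hat\nu_n(\psi)$ has conditional variance at most $\eps^2\|\psi\|_*^2/N$. Its conditional mean is $\nu_0(\psi)$ if $n=0$ and $\hat\pi_{n-1}^f((M_n^f-M_n^c)\psi)$ otherwise. Since $\|(M_n^f-M_n^c)\psi\|\leq\eps\|\psi\|_*$, the last bound follows.
\end{proof}

\begin{lem}\label{lem:dip}
Let $\beta$ be a fixed dipole.
\begin{enumerate}
\item If $\beta^+$ is its move to time $n$, then $\E[\beta^+(\psi)]=\beta(Q_n\psi)$ and $\E|\beta^+|^2\leq\Lambda^2|\beta|^2$.
\item Jittering with width $a\leq1$ gives $\E[\tilde w\psi(Y)]=\beta(S_a\psi)$ and $\|\tilde w\|_2\leq2|\beta|/a$.
\end{enumerate}
\end{lem}

\begin{proof}
Both identities follow from the definitions. By (A1),
$$
|\beta^+|\leq|w-w'|+K|w'||x-x'|+|w'|\,|F_n^c(x,U)-F_n^c(x',U)|,
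$$
and (A3) gives 1. For 2., we have $|\tilde w|\leq2|w-w'|+2|w'||D(Y)|$, where $D=(\phi_x-\phi_{x'})/(\phi_x+\phi_{x'})$. It remains to note that
$$
\E[D(Y)^2]=\frac12\int\frac{(\phi_x-\phi_{x'})^2}{\phi_x+\phi_{x'}}\leq\int(\sqrt{\phi_x}-\sqrt{\phi_{x'}})^2=2-2e^{-|x-x'|^2/(8a^2)}\leq\frac{|x-x'|^2}{4a^2}.
$$
\end{proof}

\section{Proofs for the GDF}\label{app:grid}

Here $C_d$ denotes a constant of the form $Cd^C$; note that $k\leq C_d$. Measures with a negative time index are zero. Define local errors $e_n^j$ by
\begin{equation}\label{eq:local}
\mu_n^0=\nu_n+e_n^0,\qquad\mu_n^{j+1}=\nu_n+\bar\mu_{n-1}^jA_n+e_n^{j+1}\quad(0\leq j<k).
\end{equation}
Fix a finite horizon. With maxima over all $j$ and all $n$ up to that horizon, set
$$
T_1=\max\nn{\mu_n^k-\zeta_n},\qquad T_2=\max\nn{e_n^j},\qquad T_3=\max\big\{\nn{\mu_n^j}+\big\|\,\|\xi_n^j\|\,\big\|_2\big\},
$$
where $\xi_n^k=0$. These are finite, because all weights have deterministic bounds over a finite horizon.

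Put $r=4gK\sqrt d/m$. As $N^{1/(8d+8)}\geq e^{C_0d/16}$, we can take $C_0$ so large that $m\geq2$ and $r\leq N^{-1/(8d+8)}\leq1/2$. The constants in the lemmata below do not depend on $C_0$ or on the horizon.

\begin{proof}[Proof of Theorem \ref{th:grid}]
We have $r^{k-2}\leq N^{-1/2}$, $m^{d+1}\leq N^{1/4}$ and $C_d(g\Lambda)^k\leq C^d$. Lemmata \ref{lem:mem} and \ref{lem:loc} therefore give
$$
T_1+T_2\leq C^dN^{-1/2}\{\eps+N^{1/4}(T_1+T_2)\}.
$$
Increase $C_0$ so that $C^dN^{-1/4}\leq1/2$. Then $T_1\leq2C^d\eps/\sqrt N$. As the horizon is arbitrary, the theorem follows.
\end{proof}

\begin{lem}\label{lem:mem}
$T_1\leq C_d\{T_2+r^{k-2}(\eps+T_1)\}$ and $T_3\leq C_d\{\eps+m^{d+1}(T_1+T_2)\}$.
\end{lem}

\begin{proof}
The value $\Pi\psi(x)$ is an average of $\psi$ over the corners of the cell containing $x$. Each partial derivative of $\Pi\psi$ is an average of difference quotients of $\psi$. Hence
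$$
\|\Pi\psi\|\leq\|\psi\|,\qquad\|\Pi\psi\|_*\leq\sqrt d\,\|\psi\|_*,\qquad\|\psi-\Pi\psi\|\leq\sqrt d\,\Lip(\psi)/m .
$$
Put $R_n=(I-\Pi)A_n$. By \eqref{eq:smooth}, any product $P$ of $i\geq1$ of these operators satisfies
\begin{equation}\label{eq:R}
\|P\psi\|\leq r^i\|\psi\|,\qquad\|P\psi\|_*\leq C_dr^{i-1}\|\psi\| .
\end{equation}

Let $D_n^j=\mu_n^j-\mu_n^{j-1}$ for $1\leq j\leq k$. Since $\bar\mu_n^j=\mu_n^j(I-\Pi)+\mu_n^k\Pi$, \eqref{eq:local} gives
\begin{equation}\label{eq:D}
D_n^1=\bar\mu_{n-1}^0A_n+e_n^1-e_n^0,\qquad D_n^{j+1}=D_{n-1}^jR_n+e_n^{j+1}-e_n^j .
\end{equation}
Define deterministic measures by
$$
\sigma_n^1=\{\nu_{n-1}(I-\Pi)+\zeta_{n-1}\Pi\}A_n,\qquad\sigma_n^{j+1}=\sigma_{n-1}^jR_n .
$$
By \eqref{eq:smooth} and Lemma \ref{lem:stab}(2), $\|\sigma_n^1\|\leq C_d\eps$. Also
$$
D_n^1-\sigma_n^1=\{e_{n-1}^0(I-\Pi)+(\mu_{n-1}^k-\zeta_{n-1})\Pi\}A_n+e_n^1-e_n^0,
$$
so $\nn{D_n^1-\sigma_n^1}\leq C_d(T_1+T_2)$. Iterating \eqref{eq:D}, and using \eqref{eq:R} with $r\leq1/2$, we obtain
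\begin{equation}\label{eq:split}
\|\sigma_n^j\|\leq C_dr^{j-1}\eps,\qquad\nn{D_n^j-\sigma_n^j}\leq C_d\{T_2+r^{(j-2)_+}T_1\}.
\end{equation}

\textbf{Term $T_1$.} We have $\bar\mu_n^{k-1}=\mu_n^k-D_n^k(I-\Pi)$. Subtracting \eqref{eq:rec} from \eqref{eq:local} and iterating gives
$$
\mu_n^k-\zeta_n=\sum_{p=0}^n(e_p^k-D_{p-1}^kR_p)A_{p,n}.
$$
Lemma \ref{lem:stab}(3), \eqref{eq:R} and \eqref{eq:split} yield the first claim.

\textbf{Term $T_3$.} There are $m^d$ grid points and $\|h_v\|_*\leq m\sqrt d$. So, for any random signed measure $\mu$,
$$
\big\|\,\|\mu\Pi\|\,\big\|_2\leq\sum_v\|\mu(h_v)\|_2\leq\sqrt d\,m^{d+1}\nn{\mu}.
$$
Write $\xi_n^j=\sum_{i>j}\{\sigma_n^i\Pi+(D_n^i-\sigma_n^i)\Pi\}$. Use $\|\sigma_n^i\Pi\|\leq\|\sigma_n^i\|$ for the first part and the last display for the second. By \eqref{eq:split}, the $L_2$ norm of $\|\xi_n^j\|$ has the required bound. Finally, $\mu_n^j=\hat\nu_n+\sum_{1\leq i\leq j}D_n^i$ gives $\nn{\mu_n^j}\leq C_d(\eps+T_1+T_2)$.
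\end{proof}

\begin{lem}\label{lem:loc}
$T_2\leq C(g\Lambda)^k(\eps+T_3)/\sqrt N$.
\end{lem}

\begin{proof}
We have $\nn{\bar\mu_n^j}\leq T_3$ and $\|\lambda_n^j\|\leq\|\xi_n^j\|+g|\bar\mu_n^j(G_n)|$. The particles drawn from $\lambda_n^j$ thus have energy $\E\|\lambda_n^j\|^2/N\leq CT_3^2/N$. By Lemma \ref{lem:dip}(1) and $\hat z_n\geq1/g$,
$$
\mathcal{E}(\mu_{n+1}^{j+1})\leq\eps^2/N+(g\Lambda)^2\{\mathcal{E}(\mu_n^j)+CT_3^2/N\}.
$$
Clouds with $j=0$ or $n=0$ have energy at most $\eps^2/N$. Since $g\Lambda\geq2$, induction on $j$ gives
\begin{equation}\label{eq:energy}
\mathcal{E}(\mu_n^j)\leq C(g\Lambda)^{2k}(\eps^2+T_3^2)/N .
\end{equation}

The errors $e_n^0$ and $e_0^j$ are covered by Lemma \ref{lem:pilot}. For the others, put
$$
\hat A_{n+1}\psi=\{Q_{n+1}\psi-\hat\pi_n^c(M_{n+1}^c\psi)\,G_n\}/\hat z_n .
$$
The definition of $\lambda_n^j$ gives $(\mu_n^j+\lambda_n^j)Q_{n+1}/\hat z_n=\bar\mu_n^j\hat A_{n+1}$. We decompose
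$$
e_{n+1}^{j+1}=(\hat\nu_{n+1}-\nu_{n+1})+\bar\mu_n^j(\hat A_{n+1}-A_{n+1})+(\mu_{n+1}^{j+1}-\hat\nu_{n+1}-\bar\mu_n^j\hat A_{n+1})
$$
and test against $\psi$ with $\|\psi\|_*\leq1$. The first term has $L_2$ norm at most $C\eps/\sqrt N$. The second equals
$$
\Big(\frac1{\hat z_n}-\frac1{z_n}\Big)\bar\mu_n^j(Q_{n+1}\psi)-\Big(\frac{\hat\pi_n^c(M_{n+1}^c\psi)}{\hat z_n}-\frac{\pi_n^c(M_{n+1}^c\psi)}{z_n}\Big)\bar\mu_n^j(G_n).
$$
The two coefficients have $L_2$ norm at most $C/\sqrt N$ by Lemma \ref{lem:pilot}. They are independent of $\bar\mu_n^j$, which involves only pilots with index below $n$. So this term has $L_2$ norm at most $CT_3/\sqrt N$.

For the third term, condition on the clouds and pilots at time $n$. The moved and rescaled dipoles are then independent, and their sum has mean $\bar\mu_n^j\hat A_{n+1}$. The mean square of this term is therefore at most $\mathcal{E}(\mu_{n+1}^{j+1})$, and \eqref{eq:energy} completes the proof.
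\end{proof}

\section{Proofs for the JDF}\label{app:jit}

Here $\tau\leq C\log N$ and $\eps\tau\leq C$. By Lemma \ref{lem:stab}(3) and (A1),
\begin{equation}\label{eq:mass}
\|Q_{p+i,n}1\|\leq Cg^iz_{p,n}\qquad(0\leq i\leq n-p\leq\tau).
\end{equation}
Throughout, $\|\psi\|_*\leq1$.

\begin{proof}[Proof of Theorem \ref{th:jit}]
By Lemma \ref{lem:stab}, the terms of \eqref{eq:sum} with $n-p>\tau$ contribute at most $C\eps\rho^{\tau/2}\leq C\eps/\sqrt N$.

Fix $p$ with $n-p\leq\tau$. Write $\Gamma=\Gamma_{p,n}$, $\bar\Gamma=\nu_pQ_{p,n}$ and $V=z_{p,n}/\hat z_{p,n}$. The error in the $p$th term, multiplied by $z_{p,n}$, is
$$
V\big\{[\Gamma-\bar\Gamma](\psi)-[\Gamma-\bar\Gamma](1)\,\hat\eta_n^c(\psi)\big\}+V\bar\Gamma(1)[\eta_n^c-\hat\eta_n^c](\psi)+(V-1)\bar\Gamma(\psi-\eta_n^c(\psi)).
$$
This also holds for $p=n$, since $\nu_n(1)=0$.

The variable $V$ is a product of at most $\tau$ independent factors, each within $C/\sqrt N$ of $1$ in $L_2$. Expanding the product gives
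$$
\|V-1\|_2\leq(1+C/\sqrt N)^\tau-1\leq C\tau/\sqrt N\leq C .
$$
The only pilot used by $\Gamma$ is $\hat\eta_{p-1}^f$, so $V$ is independent of $(\Gamma,\hat\eta_n^c)$. Also $\nn{\bar\Gamma}\leq C\eps z_{p,n}$, by \eqref{eq:smooth} and \eqref{eq:mass}.

Lemmata \ref{lem:pilot} and \ref{lem:gamma} now bound the $L_2$ error of the $p$th term by $C\tau\sqrt d\,(2g\Lambda)^k\eps/\sqrt N$. There are at most $\tau+1$ terms, and $(2g\Lambda)^{2k}\leq Ce^{c_+\sqrt{\log N}}$. This proves the theorem.
\end{proof}

The next lemma is a standard bound of the type in \cite{cerou}. We include its short proof.

\begin{lem}\label{lem:pf}
Start a bootstrap PF for model $c$ at time $p$ with $N$ independent draws from $\mu$. Let $\eta_i^N$ be its empirical measures and $\gamma_i^N=\eta_i^N\prod_{j=p}^{i-1}\eta_j^N(G_j)$. If $0\leq n-p\leq\tau$, then
$$
\|\gamma_n^N(\psi)-\mu(Q_{p,n}\psi)\|_2\leq C\sqrt{\tau/N}\,\|Q_{p,n}1\| .
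$$
\end{lem}

\begin{proof}
Put $Z_{p-1}(\psi)=\mu(Q_{p,n}\psi)$ and $Z_i(\psi)=\gamma_i^N(Q_{i,n}\psi)$ for $p\leq i\leq n$. This is a martingale. The mass $\gamma_i^N(1)$ is known at time $i-1$, and $Z_{i-1}(1)\geq\gamma_i^N(1)\inf Q_{i,n}1$. By Lemma \ref{lem:stab}(1), the $i$th increment has conditional variance at most
$$
\gamma_i^N(1)^2\|Q_{i,n}1\|^2/N\leq CZ_{i-1}(1)^2/N .
$$
Taking $\psi=1$ gives $\E[Z_i(1)^2]\leq(1+C/N)^{\tau+1}\|Q_{p,n}1\|^2\leq C\|Q_{p,n}1\|^2$. Summing the variances of the increments gives the claim.
\end{proof}

\begin{lem}\label{lem:gamma}
If $0\leq n-p\leq\tau$, then $\nn{\Gamma_{p,n}-\nu_pQ_{p,n}}\leq C\sqrt{d\tau}\,(2g\Lambda)^kz_{p,n}\,\eps/\sqrt N$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:pilot}, \eqref{eq:smooth} and \eqref{eq:mass}, $\nn{(\hat\nu_p-\nu_p)Q_{p,n}}\leq Cz_{p,n}\eps/\sqrt N$. It remains to compare $\Gamma_{p,n}$ with $\hat\nu_pQ_{p,n}$.

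Suppose $n\leq p+k$. Given $\hat\nu_p$, the moved dipoles are independent with total mean $\hat\nu_pQ_{p,n}$. Their energy is at most $\Lambda^{2k}\eps^2/N$. As $z_{p,n}\geq g^{-k}$, the claim follows.

Suppose $n>p+k$. Put $\Psi=Q_{p+k,n}\psi$ and
$$
E_p=Q_{p+1}(I-S_{a_1})\,Q_{p+2}(I-S_{a_2})\cdots Q_{p+k}(I-S_{a_k}).
$$
Expand $E_p$ over the set $J$ of factors in which $S_{a_j}$ is chosen. The term for $J$ has sign $(-1)^{|J|}$, and the term for $J=\emptyset$ is $Q_{p,p+k}$. By Lemma \ref{lem:dip}, the mean of $\lambda_p$ given $\hat\nu_p$ is therefore $\hat\nu_p(Q_{p,p+k}-E_p)$. We write $[\Gamma_{p,n}-\hat\nu_pQ_{p,n}](\psi)=T_1+T_2-T_3$, where
$$
T_1=\lambda_p(\Psi)-\E[\lambda_p(\Psi)\,|\,\hat\nu_p],\qquad T_2=\Gamma_{p,n}(\psi)-\lambda_p(\Psi),\qquad T_3=\hat\nu_p(E_p\Psi).
$$

\textbf{Term $T_1$.} Condition on a dipole $\beta$ of $\hat\nu_p$ and on its set $J$, with $\min J=j$. After the first jitter it is a single particle, and later moves and jitters do not increase its absolute weight. By Lemma \ref{lem:dip}, its final weight has $L_2$ norm at most
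$$
2^k\cdot2\Lambda^j|\beta|/a_j=B|\beta|,\qquad B:=4K\sqrt d\,(2\Lambda)^k .
$$
So the cloud $\lambda_p$ has energy at most $B^2\eps^2/N$. Its particles are conditionally independent, hence $\|T_1\|_2\leq B\eps\|Q_{p+k,n}1\|/\sqrt N$.

\textbf{Term $T_2$.} By Cauchy--Schwarz, $\E\|\lambda_p\|^2\leq B^2\eps^2$. Applying Lemma \ref{lem:pf} conditionally on $\lambda_p$ gives $\|T_2\|_2\leq CB\eps\sqrt{\tau/N}\,\|Q_{p+k,n}1\|$.

\textbf{Term $T_3$.} For bounded $h$, \eqref{eq:smooth} gives
$$
\|(I-S_{a_j})Q_{p+j+1}h\|\leq a_j\sqrt d\,\Lip(Q_{p+j+1}h)\leq\Lambda^{j-k}\|h\| .
$$
Since $\Psi=Q_{p+k+1}Q_{p+k+1,n}\psi$, we can apply this for $j=k,\dots,1$. One more use of \eqref{eq:smooth} gives
$$
\|E_p\Psi\|_*\leq2K\Lambda^{-k(k-1)/2}\|Q_{p+k+1,n}1\| .
$$
The choice of $k$ ensures $\Lambda^{k(k-1)}\geq N$. Thus $\|T_3\|_2\leq2K\eps\|Q_{p+k+1,n}1\|/\sqrt N$.

Adding the three bounds and using \eqref{eq:mass} proves the lemma.
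\end{proof}

\section{Proofs for the Lower Bound}\label{app:low}

We construct models in which the perturbation is carried by an angle that is multiplied by $b$ at each step. Its effect is masked by hidden signs, attached to labels that are almost never seen twice.

\textbf{Geometry.} We work in the ball of radius $1/4$ in $\mathbb{R}^d=\mathbb{C}\times\mathbb{R}^{d-2}$, which embeds isometrically in $\mathbb{T}^d$. Let $\mathsf{L}$ be a set of at least $e^{(d-2)/8}$ unit vectors of $\mathbb{R}^{d-2}$ at mutual distance at least $1$. A maximal such subset of $\{\pm(d-2)^{-1/2}\}^{d-2}$ has this size, by Hoeffding's inequality.

For $\alpha\in\mathbb{R}/2\pi\mathbb{Z}$ and $\ell\in\mathsf{L}$, put $\iota(\alpha,\ell)=(e^{\mathrm{i}\alpha},\ell)/8$. Let $\mathsf{C}$ be the image of $\iota$, a union of circles indexed by $\ell$. Let $O_\ell$ be the closed $1/32$-neighbourhood of the circle with label $\ell$. These sets are disjoint and lie in the ball. For $x\in O_\ell$, let $\alpha(x)$ be the argument of its complex coordinate.

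\textbf{Parameters.} Put $S=N(k+1)$ and $\omega_j=b^{k-j}$. Let
$$
\kappa_j=\frac1{\omega_{j-1}}\quad(1\leq j\leq k),\qquad\kappa_0=\frac{b^{k(k+1)/2}}{8\sqrt S},\qquad\kappa=\prod_{j=0}^k\kappa_j=\frac1{8\sqrt S}.
$$
Since $b^{k(k+3)}\leq N$, we have $\kappa_0\leq b^{-k}$. A model is indexed by a sign $\vartheta$ and signs $\theta_j(\ell)$, for $0\leq j<k$ and $\ell\in\mathsf{L}$. We set $\theta_k\equiv1$ and $G_n\equiv1$.

\textbf{Simulators.} The seed has an independent component for each time. At time $0$ it is $(\alpha_0,\ell_0,\sigma)$. Here $(\alpha_0,\ell_0)$ is uniform, and $\sigma=\pm1$ has conditional mean $\vartheta\kappa_0\theta_0(\ell_0)\cos(\omega_0\alpha_0)$. Put
$$
F_0^c=\iota(\alpha_0,\ell_0),\qquad F_0^f=\iota(\alpha_0+\eps\sigma,\ell_0).
$$
At a time $1\leq j\leq k$, the component consists of independent variables $V$, $W$ and $(\ell'_\ell,\xi_\ell)$, $\ell\in\mathsf{L}$. The variable $V$ is uniform on $\{0,1\}$, $W$ is uniform on $[0,1]$, and $\ell'_\ell$ is uniform on $\mathsf{L}$. Given $\ell'_\ell=\ell'$, the angle $\xi_\ell$ has density
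$$
\frac1{2\pi}\{1+\kappa_j\theta_{j-1}(\ell)\theta_j(\ell')\cos(\omega_j\xi)\}.
$$
Let $t(x)=\min\{1,(2-64\,\mathrm{dist}(x,\mathsf{C})-W)_+\}$. It equals $1$ on $\mathsf{C}$ and $0$ outside $\bigcup_\ell O_\ell$. Define
$$
F_j^f(x,U)=F_j^c(x,U)=V\,t(x)\,\iota\big(b\alpha(x)+\xi_\ell,\ \ell'_\ell\big)\qquad(x\in O_\ell).
$$
Both simulators return the origin if $x\notin\bigcup_\ell O_\ell$ or $j>k$.

Finally, let $\varphi$ satisfy $\|\varphi\|_*\leq1$ and equal the second coordinate on the ball. A triangle wave in that coordinate will do.

\begin{proof}[Proof of Theorem \ref{th:low}]
By Lemma \ref{lem:model}, these models satisfy (A1-4) and $\zeta_k(\varphi)=\vartheta\chi$, where
$$
\chi=\frac{\kappa\sin(b^k\eps)}{16\cdot4^k}\geq2^{-8}\Big(\frac b4\Big)^k\frac{\eps}{\sqrt S}.
$$
Draw $\vartheta$ and all the $\theta_j(\ell)$ independently and uniformly. An algorithm with budget $N$ produces $\hat\zeta_k$ from at most $S$ calls. By Lemma \ref{lem:info}, $\vartheta\hat\zeta_k(\varphi)\leq0$ with probability at least $1/4$. Its MSE, averaged over the models, is thus at least $\chi^2/4$.
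\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
We start with 2. If $\eps\leq\min\{\eps_0,1/\log N\}$, run the JDF with $\lfloor N/(C\log N)\rfloor$ in place of $N$. Otherwise use $\hat\eta_n^f-\hat\eta_n^c$ with $\lfloor N/10\rfloor$ in place of $N$; its MSE is at most $C/N\leq C(\log N)^2\eps^2/N$. If the reduced value is below $3$, then $N\leq C$, and the estimate $0$ suffices by Lemma \ref{lem:stab}(2).

For the upper bound in 1., put $N'=\lfloor N/(Cd^2)\rfloor$. If $N'\geq e^{C_0d^2}$, run the GDF with parameter $N'$, or use the pilots when $\eps>\eps_0$. Otherwise $\log N\leq Cd^2$, and 2.\ gives the bound.

For the lower bound in 1., let every simulator return the origin, except that $F_0^f=(\eps\sigma/4,0,\dots,0)$. Here $\sigma$ is a sign with mean $\pm1/(4\sqrt N)$. The two laws of $N$ such signs have relative entropy at most $4/15$. By Pinsker's inequality, any guess of the sign of the mean fails with average probability at least $1/4$. The first coordinate has mean $\pm\eps/(16\sqrt N)$, which gives the bound at time $0$.

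For 3., apply Theorem \ref{th:low} with $k=\lfloor\sqrt{\log N/\log b}\rfloor-2$. If this is below $1$, then $N\leq C$ and the preceding two-point bound, which also holds on $\mathbb{R}^d$, suffices.
\end{proof}

\begin{lem}\label{lem:model}
Each of the models above satisfies (A1-4), $|d\eta_0^f/d\eta_0^c-1|\leq\eps$ and $\zeta_k(\varphi)=\vartheta\chi$.
\end{lem}

\begin{proof}
(A1) is clear. Every kernel gives mass at least $1/2$ to the origin, so (A4) holds with $H=2$ and $\rho=1/2$. The two simulators differ only at time $0$, and by at most $\eps/8$.

The function $t$ is $64$-Lipschitz. The laws of $t(x)$ and $t(y)$ are images of two translates of a uniform law, so they differ by at most $128|x-y|$ in $\|\cdot\|$.

Let $x,y\in O_\ell$. Their complex coordinates have modulus at least $3/32$, so $|e^{\mathrm{i}\alpha(x)}-e^{\mathrm{i}\alpha(y)}|\leq\frac{32}3|x-y|$. As $b\geq18$,
$$
|F_j^c(x,U)-F_j^c(y,U)|\leq(12+4b/3)|x-y|\leq L|x-y| .
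$$
Given $\ell'_\ell$, the new angle has density $\{1\pm\kappa_j\cos(\omega_j\alpha'-\omega_{j-1}\alpha(x))\}/(2\pi)$ at $\alpha'$. Since $\kappa_j\omega_{j-1}=1$, replacing $x$ by $y$ changes this law by at most $11|x-y|$. So (A2) holds for this pair, with constant $139$.

If $x$ and $y$ do not lie in a common $O_\ell$, a shortest path between them contains a point outside every $O_\ell$, where $t=0$. Comparing both $x$ and $y$ with that point gives (A3) and (A2) with constants $12$ and $128$.

Summing over $\sigma$ shows that
$$
\frac{d\eta_0^f}{d\eta_0^c}(\iota(\alpha,\ell))=1+\vartheta\kappa_0\theta_0(\ell)\sin(\omega_0\alpha)\sin(\omega_0\eps),
$$
which is within $\kappa_0\omega_0\eps\leq\eps$ of $1$.

Both chains stay in $\mathsf{C}\cup\{0\}$, and the origin is absorbing. On this set define $\psi_j(\iota(\alpha,\ell))=\theta_j(\ell)\sin(\omega_j\alpha)$ and $\psi_j(0)=0$. The last display gives $\zeta_0(\psi_0)=\vartheta\kappa_0\sin(\omega_0\eps)/2$. Given $\ell'_\ell=\ell'$, the mean of $e^{\mathrm{i}\omega_j\xi_\ell}$ is $\kappa_j\theta_{j-1}(\ell)\theta_j(\ell')/2$. Together with $\mathbb{P}(V=1)=1/2$, this gives $M_j^s\psi_j=(\kappa_j/4)\psi_{j-1}$. Since $\varphi=\psi_k/8$ on $\mathsf{C}\cup\{0\}$, the formula for $\zeta_k(\varphi)$ follows.
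\end{proof}

\begin{lem}\label{lem:info}
Let the $\theta_j(\ell)$ be independent and uniform. Let $\mathbb{P}_\pm$ be the law, given $\vartheta=\pm1$, of everything seen by an algorithm that makes at most $S$ calls. Then $\sup_A|\mathbb{P}_+(A)-\mathbb{P}_-(A)|\leq1/2$.
\end{lem}

\begin{proof}
\textbf{Reduction to trials.} We give the algorithm extra information. It is told all the variables $V$ and $W$, and we condition on these and on its own randomness. A call at time $0$ reveals $(\alpha_0,\ell_0,\sigma)$ for the chosen seed. A call at a time $1\leq j\leq k$ and a point of $O_\ell$ reveals $(\ell'_\ell,\xi_\ell)$ for that seed and time. This determines the simulator near the point called.

Other calls, and repeated ones, reveal nothing new. The experiment thus consists of at most $S$ adaptively chosen \emph{trials}. Given the signs, each trial is a fresh independent draw.

Call the pairs $(j,\ell)$ with $0\leq j<k$ \emph{vertices}; vertex $v$ carries the sign $\theta_v$. A trial at time $0$ has output vertex $(0,\ell_0)$. A trial at time $j\geq1$ has input vertex $(j-1,\ell)$ and, if $j<k$, output vertex $(j,\ell'_\ell)$. A \emph{collision} occurs when an output vertex has already appeared, as an input or an output.

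Output labels are uniform and independent of the past. Since $S\leq N^2$ and $d\geq40\log N$, a collision has probability at most $S^2/|\mathsf{L}|\leq1/4$. We stop the experiment at the first collision, before the rest of that trial is revealed. It suffices to show that the two stopped experiments are within $1/4$ in total variation.

\textbf{The posterior.} Before stopping, join the input to the output of each trial at a time $1\leq j<k$. Each vertex has at most one parent, so this gives a forest. Each tree contains at most one output of a time $0$ trial, and that vertex is its root. Given $\vartheta$ and the past, the law of the signs is proportional to
\begin{equation}\label{eq:post}
\prod_{\text{trials at time }0}(1+c\,\vartheta\,\theta_{\mathrm{out}})\prod_{\text{trials at times }1,\dots,k-1}(1+c\,\theta_{\mathrm{in}}\theta_{\mathrm{out}})\prod_{\text{trials at time }k}(1+c\,\theta_{\mathrm{in}}).
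\end{equation}
Each trial has its own observed coefficient $c$, with $|c|\leq\kappa_j$ at time $j$.

\textbf{One more trial.} Consider a trial at a time $j<k$. The output label has the same law under $\mathbb{P}_+$ and $\mathbb{P}_-$. If there is no collision, the sign of the output is uniform and independent of the past and of the other signs. Hence $\xi$, or $(\alpha_0,\sigma)$, is uniform under both laws.

Now consider a trial at time $k$ with input $v$. The label is uniform and the angle has density $(1+\kappa_ku_\pm\cos\xi)/(2\pi)$, where $u_\pm$ is the mean of $\theta_v$ under \eqref{eq:post} with $\vartheta=\pm1$. We claim that
\begin{equation}\label{eq:decay}
|u_+-u_-|\leq2\kappa_0\kappa_1\cdots\kappa_{k-1}.
\end{equation}
If the root of the tree of $v$ is not the output of a time $0$ trial, then $u_+=u_-$. Otherwise let $v_0,\dots,v_{k-1}=v$ be the path from the root, and put $\theta_{v_{-1}}=\vartheta$.

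Sum \eqref{eq:post} over the signs of the descendants of $v_j$. Given the earlier signs on the path, with $\theta_{v_{j-1}}=s'$, the probability that $\theta_{v_j}=s$ is proportional to $(1+css')(1+hs)$. Here $|c|\leq\kappa_j$, and $h\in[-1,1]$ depends only on the observations below $v_j$. The conditional mean is $(h+cs')/(1+chs')$. As a function of $s'\in\{-1,1\}$ it is affine, with slope
$$
\frac{c(1-h^2)}{1-c^2h^2},
$$
whose modulus is at most $\kappa_j$. Composing these affine maps proves \eqref{eq:decay}.

Relative entropy is bounded by the chi-square divergence. As $\kappa_k\leq1/2$, a trial at time $k$ thus contributes at most
$$
\frac{\kappa_k^2(u_+-u_-)^2}{2(1-\kappa_k)}\leq4\kappa^2 .
$$
By the chain rule, the stopped experiments have relative entropy at most $4S\kappa^2=1/16$. Pinsker's inequality bounds their total variation distance by $\sqrt{1/32}<1/4$.
\end{proof}

\section{Proofs for the Diffusion Case}\label{app:diff}

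\begin{proof}[Proof of Proposition \ref{prop:diff}]
Lift the diffusion to $\mathbb{R}^d$. Its coefficients are smooth, bounded with all their derivatives, and uniformly elliptic. Let $\mathsf{p}$ and $\mathsf{p}^l$ be the unit-time densities of the diffusion and of its Euler scheme. Under these conditions, uniformly in $l$,
$$
\mathsf{p}^l(x,y)\geq C^{-1}e^{-C|x-y|^2},\qquad\big(\mathsf{p}^l+|\nabla_x\mathsf{p}^l|+\Delta_l^{-1}|\mathsf{p}^l-\mathsf{p}|\big)(x,y)\leq Ce^{-|x-y|^2/C};
$$
see \cite{lemaire} for the first bound and \cite{guyon} for the second. Summing over integer translates of $y$ gives (A2) on the torus. It also gives $M^l(x,\cdot)\geq c\,M^l(x',\cdot)$ for the Euler kernels $M^l$, with $c\in(0,1)$ independent of $l,x,x'$. This mixing condition implies (A4) with $H=2$ and $\rho=1-c^2$ \cite[Section 4.3]{delm}.

The standard $L_2$ estimates for the Euler scheme give (A3), with $L$ independent of $l$ and $\eps=C\Delta_l^{q/2}$. Apply Theorem \ref{th:grid}, after raising $N$ to $\lceil e^{C_0d^2}\rceil$ if necessary. At the finitely many levels with $\eps>\eps_0$, use the difference of the pilots. This proves the first claim.

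For the second, apply \eqref{eq:bias} with $f$ the exact diffusion and $c$ the scheme at level $l$. The bound on $\mathsf{p}^l-\mathsf{p}$ gives $\sup_n\nn{\eta_n-\eta_n^l}\leq C\Delta_l$. Use levels $0,\dots,l^*$ with $\Delta_{l^*}\asymp\delta$, a pilot filter at level $0$, and $N=N_l$ at level $l$. By Minkowski's inequality the $L_2$ error is at most
$$
C\delta+C\sum_{l=0}^{l^*}\Delta_l^{q/2}N_l^{-1/2},
$$
and the cost per step is $\mathcal{O}(\sum_lN_l/\Delta_l)$. Take $N_l\asymp\delta^{-2}\Delta_l^{3/2}$ if $q=2$, and $N_l\asymp\delta^{-2}\Delta_l|\log\delta|^2$ if $q=1$.
\end{proof}

\end{document}
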